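\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\R{{\mathbb R}}
\def\F{\mathcal{F}}
\def\ve{\varepsilon}

\title{A short proof of the weak convergence of marked empirical processes in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsukuda and Nishiyama proved two limit theorems in $L^2(\R,\nu)$ for empirical processes marked by martingale differences, one with a weight function and one without.
We obtain both from one elementary argument.
The process is replaced by a step function built on finitely many quantiles of $\nu$, and a telescoping sum bounds the mean square error uniformly in the sample size.
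The scalar martingale central limit theorem then finishes the proof.
No tightness criterion or orthonormal basis is used, and several of the original hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction and main results}\label{sec:1}

The subject of this paper is a pair of limit theorems for marked empirical processes due to \cite{TN18}.
We first fix the notation needed to state them.
Throughout, $\nu$ is a finite Borel measure on $\R$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and the norm of the separable Hilbert space $L^2(\R,\nu)$.
Deterministic functions on $\R$ are real-valued and Borel measurable.
Limits are taken as $n\to\infty$, and $\to^p$ stands for convergence in probability.

For each $n$, consider two real adapted sequences $\{X^n_i\}_{i\ge0}$ and $\{m^n_i\}_{i\ge1}$ on a filtered probability space $(\Omega^n,\F^n,\{\F^n_i\}_{i\ge0},P^n)$, with $E^n[m^n_i|\F^n_{i-1}]=0$.
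Given a weight function $w>0$, the marked empirical process and its weighted version are
\[
Z_n(x)=\sum_{i=1}^n 1_{(-\infty,x]}(X^n_{i-1})\,m^n_i,
\qquad Z^w_n(x)=w(x)Z_n(x).
\]
Put
\[
V_n(x)=\sum_{i=1}^n 1_{(-\infty,x]}(X^n_{i-1})\,E^n[(m^n_i)^2|\F^n_{i-1}],
\qquad I_n(x)=E^n[V_n(x)].
\]
Under each assumption below, $V_n$ has a deterministic pointwise limit $\Psi$, which is necessarily nonnegative and nondecreasing.
With $B$ a standard Brownian motion, the limit processes are
\[
G(x)=B(\Psi(x)),\qquad G^w(x)=w(x)G(x).
\]

We recall the two theorems with their original numbers.
All numbering and comparisons refer to the 2018 preprint; the journal version is \cite{TN20}.
The first theorem concerns the process without weight.

\begin{ass}\label{A1}
(i) $V_n(x)\to^p\Psi(x)$ for every $x\in\R$, where $\Psi$ is continuous, nondecreasing and bounded, with $\Psi(-\infty)=0$.

(ii) $\sum_{i=1}^n E^n[|m^n_i|^{2+\delta}|\F^n_{i-1}]\to^p0$ for some $\delta>0$.

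(iii) $E^n[(m^n_i)^2|\F^n_{i-1}]\le c^n_i\phi(X^n_{i-1})$ almost surely for $1\le i\le n$, for some function $\phi$ and constants $c^n_i\ge0$ with $\sup_n\sum_{i=1}^n c^n_i<\infty$.

(iv) Every $X^n_i$ is distributed as a fixed random variable $\zeta$, and $E[\phi(\zeta)]<\infty$.
\end{ass}

\begin{thm}[Tsukuda and Nishiyama]\label{T1}
If Assumption \ref{A1} holds, then $Z_n\to G$ weakly in $L^2(\R,\nu)$.
\end{thm}

The second theorem allows a weight, which may be unbounded.

\begin{ass}\label{A2}
(i) $E^n[|V_n(x)-\Psi(x)|]\to0$ for every $x\in\R$, with $\Psi$ as in Assumption \ref{A1} (i).
For some nondecreasing $\Phi$ with $\int_\R(\Psi+\Phi)w^2\,d\nu<\infty$, we have $I_n\le\Phi$ on $\R$ for all large $n$.

(ii) For some $\delta>0$, the functions $x\mapsto\sum_{i=1}^n E^n[1_{(-\infty,x]}(X^n_{i-1})|m^n_i|^{2+\delta}]$ tend to $0$ pointwise.
For all large $n$ they are bounded by a function $\Lambda$ with $\int_\R\Lambda w^{2+\delta}\,d\nu<\infty$.
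\end{ass}

\begin{thm}[Tsukuda and Nishiyama]\label{T2}
If Assumption \ref{A2} holds, then $Z^w_n\to G^w$ weakly in $L^2(\R,\nu)$.
\end{thm}

Our argument uses only the following conditions, which the two assumptions have in common (with $w=1$ in the first).

\begin{ass}\label{A3}
(i) $V_n(x)\to^p\Psi(x)$ for every $x\in\R$.

(ii) For every $x\in\R$ and $\ve>0$,
\[
L_n(x,\ve):=\sum_{i=1}^n 1_{(-\infty,x]}(X^n_{i-1})\,E^n[(m^n_i)^2 1_{\{|m^n_i|>\ve\}}|\F^n_{i-1}]\to^p0 .
\]

(iii) For some $\Phi$ with $\int_\R\Phi w^2\,d\nu<\infty$, we have $I_n\le\Phi$ on $\R$ for all large $n$.
\end{ass}

The next theorem is proved in Section \ref{sec:2}.
Theorems \ref{T1} and \ref{T2} are special cases of it, as we check in Section \ref{sec:3}.

\begin{thm}\label{T3}
If Assumption \ref{A3} holds, then $Z^w_n\to G^w$ weakly in $L^2(\R,\nu)$.
\end{thm}

\begin{rem}
\cite{TN18} keep their two theorems apart because the second asks for convergence of $V_n(x)$ in mean.
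Theorem \ref{T3} shows that convergence in probability is enough.
It also dispenses with the envelope $\Lambda$, the common distribution of the $X^n_i$, and the continuity and boundedness of $\Psi$.
\end{rem}

Marked empirical processes were used for model checks in time series by \cite{KS} and \cite{Es}.
Those authors work in stronger topologies under further conditions on the model, and Theorem \ref{T3} does not contain their results.
For statistics of Cram\'er--von Mises and Anderson--Darling type, convergence in $L^2(\R,\nu)$ suffices.
\cite{TN18} establish it by Prohorov's criterion, with two lemmas for each theorem.
One lemma gives the asymptotic normality of $\langle Z^w_n,h\rangle$ for every $h\in L^2(\R,\nu)$, and the other controls the tail of an orthonormal expansion.
In the weighted case, both require passing to the limit in $n$ inside double integrals.

We use the values of $Z_n$ at finitely many points instead of inner products.
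The observation behind the proof is that $Z_n$ and $G$ have orthogonal increments in $x$, and that a single grid approximates \emph{all} such processes whose second moment is bounded by $\Phi$.
The infinite-dimensional part of the problem thereby reduces to the estimate \eqref{tele} below, in which $n$ does not appear.

\begin{rem}
The ingredients are classical.
Proving weak convergence through finite-dimensional approximations is the method of \cite{Wi} and of Theorem 3.2 in \cite{Bi}; see \cite{Fe} for a recent use with coordinate projections in $\ell^2$.
The quantile grid is the one in the usual proof of the Glivenko--Cantelli theorem.
The telescoping sum is the one which shows that monotone functions are Riemann integrable.
Lemma \ref{Fidi} is a routine application of the martingale central limit theorem, on which the original proofs also rely.
\end{rem}

\begin{rem}
The closest general results are those of \cite{Gr} and \cite{CK}.
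They pass from finite-dimensional convergence to weak convergence in $L^p$ under conditions of moment convergence or uniform integrability.
There are also martingale central limit theorems in Hilbert space; see \cite{Ja}.
Quoting such a result would leave the infinite-dimensional step inside the citation, and we use none of them.
Nor do we need the second moments $I_n$ to converge to $\Psi$, which can fail under Assumption \ref{A3} (Remark \ref{ex1}).
\end{rem}

\section{Proof of Theorem \ref{T3}}\label{sec:2}

In this section $n$ is so large that $I_n\le\Phi$.
The theorem rests on two lemmas.

\begin{lem}\label{Fidi}
If Assumption \ref{A3} holds, then $(Z_n(t_1),\dots,Z_n(t_k))\to(G(t_1),\dots,G(t_k))$ in distribution for all real $t_1<\dots<t_k$.
\end{lem}

\begin{lem}\label{Grid}
Let $\Phi\ge0$ satisfy $\int_\R\Phi w^2\,d\nu<\infty$, and let $\ve>0$.
There are real numbers $t_1<\dots<t_k$ and functions $h_1,\dots,h_k\in L^2(\R,\nu)$ such that
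\[
E\Biggl[\biggl\|wY-\sum_{j=1}^kY(t_j)h_j\biggr\|^2\Biggr]\le\ve^2
\]
for every jointly measurable process $Y$ which satisfies, for some function $F\le\Phi$,
\begin{equation}\label{cov}
E[Y(x)Y(y)]=F(x\wedge y)\qquad(x,y\in\R).
\end{equation}
\end{lem}

We first deduce the theorem.
Martingale differences are orthogonal, so $Z_n$ satisfies \eqref{cov} with $F=I_n$.
The process $G$ satisfies \eqref{cov} with $F=\Psi$, and $\Psi\le\liminf_nI_n\le\Phi$ by Assumption \ref{A3} (i) and Fatou's lemma.
Both processes are jointly measurable.
In particular, $Z^w_n$ and $G^w$ are random elements of $L^2(\R,\nu)$, since their mean square norms are at most $\int_\R\Phi w^2\,d\nu$.

Let $f:L^2(\R,\nu)\to\R$ be bounded and $1$-Lipschitz, and let $\ve>0$.
Applying Lemma \ref{Grid} to $Z_n$ and to $G$ gives
\[
\bigl|E^n[f(Z^w_n)]-E[f(G^w)]\bigr|
\le2\ve+\Biggl|E^n\biggl[f\biggl(\sum_{j=1}^kZ_n(t_j)h_j\biggr)\biggr]-E\biggl[f\biggl(\sum_{j=1}^kG(t_j)h_j\biggr)\biggr]\Biggr| .
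\]
The last term tends to $0$ by Lemma \ref{Fidi}, because $z\mapsto f(\sum_jz_jh_j)$ is bounded and continuous on $\R^k$.
As $\ve$ is arbitrary, $E^n[f(Z^w_n)]\to E[f(G^w)]$.
Convergence for all such $f$ is equivalent to weak convergence \citep[Theorem 11.3.3]{Du}.
\qed

\subsection{Proof of Lemma \ref{Fidi}}

We use the martingale central limit theorem in the following form \citep[Corollary 3.1 and the remarks after it]{HH}.
If square integrable martingale differences $\xi^n_i$ satisfy
\[
\sum_{i=1}^nE^n[(\xi^n_i)^2|\F^n_{i-1}]\to^p\sigma^2,
\qquad
\sum_{i=1}^nE^n[(\xi^n_i)^21_{\{|\xi^n_i|>\ve\}}|\F^n_{i-1}]\to^p0\quad(\forall\ve>0)
\]
for a constant $\sigma^2\ge0$, then $\sum_{i=1}^n\xi^n_i\to N(0,\sigma^2)$ in distribution.

Fix $a_1,\dots,a_k\in\R$, and put $g=\sum_ja_j1_{(-\infty,t_j]}$ and $\xi^n_i=g(X^n_{i-1})m^n_i$.
Then $\sum_i\xi^n_i=\sum_ja_jZ_n(t_j)$.
We have $|g|\le K1_{(-\infty,t_k]}$ for some $K>0$, and $I_n(t_k)<\infty$, so the $\xi^n_i$ are square integrable martingale differences.
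The first sum above equals
\[
\sum_{j,l}a_ja_lV_n(t_j\wedge t_l)\to^p\sum_{j,l}a_ja_l\Psi(t_j\wedge t_l),
\]
and the limit is the variance of the centered normal variable $\sum_ja_jG(t_j)$.
The second sum is at most $K^2L_n(t_k,\ve/K)\to^p0$.
Hence $\sum_ja_jZ_n(t_j)\to\sum_ja_jG(t_j)$ in distribution, and the Cram\'er--Wold device gives the lemma.
\qed

\subsection{Proof of Lemma \ref{Grid}}

The set $A=\{x:x\le b,\ w(x)\le b\}$ increases to $\R$ as $b\uparrow\infty$.
We can therefore choose $b>0$, and then $\eta>0$, so that
\[
\int_{\R\setminus A}\Phi w^2\,d\nu\le\frac{\ve^2}2,
\qquad b^2\eta\,\Phi(b)\le\frac{\ve^2}2 .
\]
Take $-\infty=t_0<t_1<\dots<t_k=b$ such that each \emph{open} interval $(t_{j-1},t_j)$ has $\nu$-measure at most $\eta$.
For instance, take $b$ together with those quantiles $q_l=\inf\{x:\nu((-\infty,x])\ge l\eta\}$, $l=0,1,\dots$, which lie below $b$.
There are finitely many of them because $\nu$ is finite, and $\nu((q_l,q_{l+1}))\le(l+1)\eta-l\eta=\eta$.
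Set $h_j=w1_{A\cap(t_{j-1},t_j]}$, which is bounded and so belongs to $L^2(\R,\nu)$.

Let $Y$ satisfy \eqref{cov} with $F\le\Phi$.
Then $E[Y(x)^2]=F(x)$, and $E[(Y(y)-Y(x))^2]=F(y)-F(x)$ for $x\le y$.
Thus $F$ is nonnegative and nondecreasing; put $F(t_0)=0$.
The approximation is exact at the grid points in $A$, so Fubini's theorem gives
\begin{equation}\label{tele}
\begin{split}
E\Biggl[\biggl\|wY-\sum_{j=1}^kY(t_j)h_j\biggr\|^2\Biggr]
&=\int_{\R\setminus A}Fw^2\,d\nu+\sum_{j=1}^k\int_{A\cap(t_{j-1},t_j)}\bigl(F(t_j)-F\bigr)w^2\,d\nu\\
&\le\frac{\ve^2}2+b^2\eta\sum_{j=1}^k\bigl(F(t_j)-F(t_{j-1})\bigr)\\
&=\frac{\ve^2}2+b^2\eta\,F(b)\le\ve^2 .
\end{split}
\end{equation}
The $t_j$ and $h_j$ were chosen without reference to $Y$, as required.
\qed

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{sec:3}

We verify Assumption \ref{A3}, with $w=1$ in the case of Theorem \ref{T1}.
Condition (i) follows at once from part (i) of either assumption.
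For condition (ii), note that
\[
L_n(x,\ve)\le\ve^{-\delta}\sum_{i=1}^n1_{(-\infty,x]}(X^n_{i-1})\,E^n[|m^n_i|^{2+\delta}|\F^n_{i-1}] .
\]
The right-hand side tends to $0$ in probability under Assumption \ref{A1} (ii), and in mean under Assumption \ref{A2} (ii).
Condition (iii) is part of Assumption \ref{A2} (i).
Under Assumption \ref{A1} (iii)(iv), we have $I_n(x)\le E[\phi(\zeta)]\sum_{i=1}^nc^n_i$, which is bounded in $n$ and $x$.
Since $\nu$ is finite, a constant then serves as $\Phi$.
Theorem \ref{T3} now yields both theorems.
\qed

\medskip
We end with two examples on the scope of Assumption \ref{A3}.
In both, $w=1$, the $r_i$ are independent symmetric random signs, independent of $\F^n_0$, and $\F^n_i$ is generated by $\F^n_0$ and $r_1,\dots,r_i$.

\begin{rem}\label{ex1}
Theorem \ref{T3} is strictly more general than Theorems \ref{T1} and \ref{T2}.
Let $X^n_i=0$ and $m^n_i=\alpha_nr_i/\sqrt n$, where $\alpha_n$ is $\F^n_0$-measurable, equal to $\sqrt n$ with probability $1/n$ and to $1$ otherwise.
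Assumption \ref{A3} holds with $\Psi=1_{[0,\infty)}$ and $\Phi=2$.
However, $\Psi$ is discontinuous, and $I_n=(2-1/n)\Psi$ does not tend to $\Psi$.
\end{rem}

\begin{rem}\label{ex2}
Assumption \ref{A3} (iii) cannot be omitted.
Let $X^n_i=n$ and $m^n_i=n^{-1/4}r_i$, and choose $\nu$ with $\nu([n,\infty))=n^{-1/4}$ for all $n\ge1$.
Then $V_n(x)=L_n(x,\ve)=0$ for $n>x$, so conditions (i) and (ii) hold with $\Psi=0$.
Yet $\langle Z_n,1\rangle=n^{-1/2}\sum_{i=1}^nr_i$ is asymptotically standard normal, whereas $G=0$.
\end{rem}

\end{document}
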